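# A Complexity Dichotomy for Co-Clustering Matrices and Tensors Under the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-clustering under the maximum norm asks to split the rows of a matrix into $k$ blocks and its columns into $\ell$ blocks so that the entries within each resulting submatrix differ by at most $c$. Bulteau, Froese, Hartung, and Niedermeier showed that this is easy for $k=\ell=2$ and NP-hard for $k=\ell=3$. We determine the complexity for every fixed combination of alphabet, cost, and block numbers, for matrices and for tensors of any order. In particular, the case $k=2$, $\ell=3$ is NP-complete for five different values, and four values are always easy when $k=2$. For $k=2$ and $\sigma\ge6$ values, the problem is NP-complete if $3\le\ell\le(\sigma-1)(\sigma+2)/3$ and polynomial-time solvable otherwise. We also prove that the variant with consecutive blocks is W[1]-hard for the parameter $k+\ell$. This answers the three open questions of Bulteau et al.

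## 1 Introduction

Co-clustering, or biclustering, groups the rows and the columns of a data matrix at the same time. The entries in the intersection of a row block and a column block form a *cluster*, and all clusters should be homogeneous. Under the maximum norm, homogeneity is measured by the largest difference between two entries. The definition extends directly to tensors with $d$ modes.

> **Co-Clustering$_\infty$**
>
> **Input:** An array $M\in\mathbb R^{n_1\times\dots\times n_d}$, positive integers $k_1,\dots,k_d$, and a cost $c\ge0$.
>
> **Question:** Can the indices of each mode $i$ be partitioned into at most $k_i$ blocks so that, within each product of blocks, any two entries differ by at most $c$?

For matrices, we write $m\times n$ for the size and $k\le\ell$ for the block numbers. The entries come from a finite *alphabet* $\Sigma$. Our aim is to locate the exact border between the easy and the hard cases.

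**Related Work.** We build on the work of Bulteau, Froese, Hartung, and Niedermeier [3]. They gave polynomial-time algorithms for $k=1$, for $k=\ell=2$, and for $k=2$ with $|\Sigma|=3$ or $\ell=n$. For integer matrices with $k=2$ and $c=1$, they obtained the running time $O(|\Sigma|^{3\ell}m^2n^2)$. They proved NP-hardness for $k,\ell\ge3$ and $|\Sigma|=3$. Their hardness proof for $k=2$ needs both $\ell$ and $|\Sigma|$ to be unbounded. They closed with three questions:

1. Is the case $k=2$ polynomial-time solvable for constant alphabet sizes above three?
2. What is the complexity for tensors, starting with block numbers $(2,2,2)$?
3. Is the variant with consecutive blocks fixed-parameter tractable in $(k,\ell)$?

We know of no later progress on the first two. Concerning the third, the alphabet $\{0,1,2\}$ with $c=1$ corresponds to Optimal Discretization. Kratsch et al. [10] proved that problem fixed-parameter tractable in the total number of lines, and Kozma and Tan [9] gave faster exponential-time algorithms for it. The related Rectangle Stabbing problem is W[1]-hard [6]. Approximation algorithms for other co-clustering objectives are due to Anagnostopoulos et al. [1] and Jegelka et al. [8].

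**Our Contributions.** A *window* is an inclusion-maximal subset of $\Sigma$ whose elements differ by at most $c$. The *depth* $\delta$ is the largest number of windows containing a common value. By $q$ we denote the number of ordered pairs $(X,Y)$ of windows with $X\cap Y\ne\emptyset$, including those with $X=Y$. For example, $\Sigma=\{0,\dots,4\}$ with $c=2$ has the windows $\{0,1,2\}$, $\{1,2,3\}$, $\{2,3,4\}$, so $\delta=3$ and $q=9$.

The alphabet and the cost affect the complexity only through these two numbers.

**Theorem 1.** *Fix a finite alphabet $\Sigma\subset\mathbb R$, a cost $c$, and the block numbers. Let $k_1\le\dots\le k_e$ be those block numbers that are at least two. Then Co-Clustering$_\infty$ is NP-complete if*

* *(a) $e=2$, $k_1=2$, $3\le k_2<q$, and $\delta\ge3$, or*
* *(b) $e=2$, $k_1\ge3$, and $\delta\ge2$, or*
* *(c) $e\ge3$ and $\delta\ge2$.*

*In all other cases it is polynomial-time solvable.*

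If only the size of the alphabet is restricted, the classification for matrices reads as follows.

**Corollary 2.** *Fix $k\le\ell$ and $\sigma$. On matrices with at most $\sigma$ different values, Co-Clustering$_\infty$ is NP-complete if*

* *$k\ge3$ and $\sigma\ge3$, or*
* *$k=2$, $\sigma=5$, and $3\le\ell\le8$, or*
* *$k=2$, $\sigma\ge6$, and $3\le\ell\le(\sigma-1)(\sigma+2)/3$.*

*In all other cases it is polynomial-time solvable.*

Table 1 lists some special cases together with our parameterized results.

**Table 1.** Comparison with [3]. A star means that the block number is part of the input.

| Blocks | Restriction | In [3] | Here |
|---|---|---|---|
| $(2,*)$ | four values | open | P (Theorem 13) |
| $(2,3),\dots,(2,8)$ | five values | open | NP-complete (Theorem 6) |
| $(2,\ell)$, $\ell\ge9$ | five values | open | P (Theorems 11, 13) |
| $(2,2,2)$ | three values | open | NP-complete (Theorem 8) |
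| $(2,*)$ | $\delta\le2$ | FPT for integers, $c=1$ | $2^{O(\ell)}(mn)^{O(1)}$ (Theorem 15) |
| $(*,*)$ | consecutive blocks | NP-hard | W[1]-hard in $k+\ell$ (Theorem 9) |

## 2 Formal Definitions and Preliminaries

We write $[n]=\{1,\dots,n\}$ and count arithmetic operations at unit cost.

**Problem Definition.** We allow empty blocks, whereas [3] does not. This makes no difference to our results, since splitting a block never increases the cost and duplicating a row or slice does not change the answer. Membership in NP is clear throughout.

As suggested in the conclusion of [3], we describe the cost by a graph. A *compatibility graph* $H$ is any graph on the vertex set $\Sigma$. Two values are *compatible* if they are equal or adjacent, and otherwise they *conflict*. The problem $(k_1,\dots,k_d)$-CC$(H)$ asks for a co-clustering in which every cluster is a clique of $H$. We call such a co-clustering a *solution*.

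The *windows* of $H$ are its maximal cliques. Their number is $p$, and $\delta$ and $q$ are defined as above. Co-Clustering$_\infty$ is the case where $H$ is *numerical*, that is, where $a$ and $b$ are compatible exactly if $|a-b|\le c$. Numerical windows are intervals of $\Sigma$. We number them $W_1,\dots,W_p$ so that both their minima and their maxima strictly increase.

**Observation 3.** *If $\delta=1$, then CC$(H)$ is polynomial-time solvable for all block numbers. If $\delta\ge2$, then some value $z$ is compatible with two conflicting values $a,b$.*

*Proof.* If $\delta=1$, replace each entry by its unique window. Every cluster must now be constant, so the slices in one block must be identical. Conversely, grouping identical slices in all modes gives constant clusters. Thus it suffices to count the different slices in each mode.

If $\delta\ge2$, let $z$ lie in two windows. By maximality, their union contains a conflicting pair. ∎

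The next structure governs the case of two row blocks. A *crossing* consists of windows $A,B,C$ and values
$$z\in A\cap B\cap C,\qquad u\in(A\cap B)\setminus C,\qquad v\in(B\cap C)\setminus A .$$

**Observation 4.** *A numerical graph has a crossing if and only if $\delta\ge3$. In that case $|\Sigma|\ge5$, and the crossing can be chosen so that $B$ is the only window containing both $u$ and $v$.*

*Proof.* The three windows of a crossing are distinct and contain $z$. Conversely, let $A,B,C$ be three windows containing a value $z$, in increasing order. Put $u=\min B$ and $v=\max B$. Then
$$\min A<u<\min C\le z\le\max A<v<\max C .$$
This gives a crossing and five different values. A window containing $u$ and $v$ contains $B$, and hence equals $B$. ∎

Modes with a single block can be removed.

**Observation 5.** *For every fixed $H$ there is a graph $H^*$ such that CC$(H)$ reduces in polynomial time to CC$(H^*)$ with all modes of block number one deleted. The graphs $H$ and $H^*$ have the same $\delta$ and $q$, and either both or neither have a crossing.*

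*Proof.* The vertices of $H^*$ are the nonempty cliques of $H$. Two of them are compatible if their union is a clique. For each index tuple of the remaining modes, collect all values obtained by varying the deleted indices. Reject if this set is not a clique, and otherwise make it the new entry. The resulting instance is equivalent.

For a clique $W$ of $H$, let $W^*$ be the family of its nonempty subsets. The windows of $H^*$ are exactly the families $W^*$ where $W$ is a window of $H$. The map $W\mapsto W^*$ commutes with intersections, and it preserves inclusion and emptiness in both directions. The remaining claims follow. ∎

**Types.** For two row blocks we use the following form of the cluster boundaries of [3]. A *type* is an ordered pair $(X,Y)$ of windows. It is *overlapping* if $X\cap Y\neq\emptyset$, so there are $q$ overlapping types. Under a row partition $(I_1,I_2)$, a column *fits* $(X,Y)$ if its entries in $I_1$ lie in $X$ and its entries in $I_2$ lie in $Y$.

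Every clique extends to a window. Hence a solution with $\ell$ column blocks exists if and only if there are a row partition and a set $T$ of at most $\ell$ types such that every column fits a member of $T$. For fixed $H$, we can therefore *test* a given row partition in polynomial time by trying all sets $T$.

**Parameterized Algorithmics.** A problem is fixed-parameter tractable (FPT) for a parameter $\kappa$ if instances of size $s$ can be solved in $f(\kappa)s^{O(1)}$ time for a computable function $f$; see [5]. Finding a clique of size $h$ in an $N$-vertex graph is W[1]-hard for the parameter $h$. Under the Exponential Time Hypothesis (ETH), it cannot be done in $f(h)N^{o(h)}$ time [4, 5].

## 3 Intractability Results

We treat two row blocks in Section 3.1, tensors in Section 3.2, and consecutive blocks in Section 3.3. The first two reductions start from 3-SAT with three different variables in each clause, which is NP-complete [7].

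### 3.1 Two Row Blocks

**Theorem 6.** *Let $H$ have a crossing $A,B,C,z,u,v$, and let $r$ be the number of types $(X,Y)$ with $u,v\in X\cap Y$. Then $q-r\ge3$, and $(2,\ell)$-CC$(H)$ is NP-hard for all $3\le\ell\le q-r$. In particular, if $H$ is numerical and $\delta\ge3$, then it is NP-hard for all $3\le\ell<q$.*

*Proof.* The idea is to use up all column blocks on prescribed types, none of which allows both $u$ and $v$ in both row blocks. A column then expresses the disjunction "all $u$'s lie in one row block, or all $v$'s do".

The types $(A,B)$, $(B,A)$, and $(B,C)$ are distinct and overlapping. They are not counted by $r$, because $v\notin A$ and $u\notin C$. Thus $q-r\ge3$. Extend these three types to a set $T$ of exactly $\ell$ overlapping types, none of them counted by $r$. Since $A\ne B$, we can also fix conflicting values $a\in A$ and $b\in B$.

Given a formula, create *anchor rows* $t_1,\dots,t_{|\Sigma|}$ and $f_1,\dots,f_{|\Sigma|}$, one row for each literal, and one row for each clause. There are three kinds of columns.

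* *Separating columns.* For each pair of rows $(t_i,f_j)$, and for each pair $(x,\neg x)$ with $x$ a variable, there is a column with $a$ in the first row, $b$ in the second row, and $z$ elsewhere.
* *Type columns.* For each $(X,Y)\in T$ there is a column whose set of entries is exactly $X$ on the rows $t_i$ and exactly $Y$ on the rows $f_j$. Its other entries equal a fixed element of $X\cap Y$.
* *Clause columns.* Each clause $K=(\lambda_1\vee\lambda_2\vee\lambda_3)$ has the following two columns.

| Row | First column | Second column |
|---|---|---|
| $K$ | $v$ | $v$ |
| $\lambda_1$ | $v$ | $z$ |
| $\lambda_2$ | $u$ | $z$ |
| $\lambda_3$ | $z$ | $u$ |
| $t_1$ | $u$ | $u$ |
| $t_2$ | $z$ | $v$ |
| all others | $z$ | $z$ |

Suppose that the formula has a satisfying assignment. Let $I_1$ consist of the rows $t_i$, the true literals, and the clauses for which $\lambda_1\vee\lambda_2$ is true. Let $I_2$ consist of the other rows. Each separating column fits $(A,B)$ or $(B,A)$, and each type column fits its own type.

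A clause column fits $(B,C)$ if both $u$'s lie in $I_1$. It fits $(B,A)$ if both $v$'s lie in $I_1$, and it fits $(A,B)$ if both $v$'s lie in $I_2$. One of these cases always occurs:

* In the first column, both $u$'s lie in $I_1$ if $\lambda_2$ is true. Otherwise, $K$ and $\lambda_1$ lie in the same block.
* In the second column, both $u$'s lie in $I_1$ if $\lambda_3$ is true. Otherwise, $\lambda_1\vee\lambda_2$ is true, so $K$ and $t_2$ lie in $I_1$.

Thus every column fits a type in $T$.

Conversely, consider a solution. By the separating columns, we can name the row blocks so that all $t_i$ lie in $I_1$ and all $f_j$ in $I_2$. Exactly one of $x,\neg x$ lies in $I_1$, and we declare that literal true.

The column block containing the type column of $(X,Y)$ has clusters that include $X$ and $Y$, respectively. By maximality, they equal $X$ and $Y$. Hence the $\ell$ type columns lie in different blocks, and they occupy all column blocks. It follows that every column fits a type in $T$. In particular, no column has both $u$ and $v$ in each of the two row blocks.

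Now let $K$ be a clause in which $\lambda_2$ and $\lambda_3$ are false. Both of its columns have $u$ in both row blocks, so in each of them the two $v$'s lie in the same block. The second column gives $K\in I_1$, and the first then gives $\lambda_1\in I_1$. Thus the formula is satisfied.

For numerical graphs, Observation 4 provides a crossing with $r=1$. ∎

For every fixed integer $c\ge2$ and every $\ell\ge3$, the alphabet $\{0,\dots,N\}$ has $\delta\ge3$ and $q>\ell$ when $N$ is large. So the tractability of two row blocks for integer matrices with $c=1$ [3] extends to no larger integer cost, unless P = NP.

For three or more row blocks, hardness is due to Bulteau et al. [3, Section 3.1]. We recall their reduction in our notation.

**Observation 7** ([3])**.** *If $\delta\ge2$ and $3\le k\le\ell$, then $(k,\ell)$-CC$(H)$ is NP-hard.*

*Proof.* Take $a,b,z$ from Observation 3 and reduce from $k$-Coloring. The rows are the vertices. Each edge gives a column with $a$ at one endpoint, $b$ at the other, and $z$ elsewhere. The row partition of any solution is a proper coloring. Conversely, given a proper coloring, group the rows by color and the columns by the color of their $a$-endpoint. Then $a$ occurs only in diagonal clusters and $b$ only in off-diagonal ones. ∎

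### 3.2 Tensors

A third mode makes three values hard even with two blocks per mode. Unlike in Theorem 6, the hardness persists however many blocks the last mode may use.

**Theorem 8.** *If $\delta\ge2$, then $(2,2,\ell)$-CC$(H)$ is NP-hard for every $\ell\ge2$.*

*Proof.* Take $a,b,z$ from Observation 3. We call the indices of the three modes rows, columns, and slices. Given a formula, the rows are two symbols $f,t$, the literals, and the clauses. The columns are $f,t$, and the literals. For two positions $P,P'$, let $\langle P,P'\rangle$ be the slice with $a$ at $P$, $b$ at $P'$, and $z$ elsewhere. We use the slices

1. $\langle(f,f),(t,f)\rangle$, and $\langle(x,f),(\neg x,f)\rangle$ for every variable $x$;
2. $\langle(f,t),(f,f)\rangle$, and $\langle(f,t),(\lambda,\lambda)\rangle$ for every literal $\lambda$;
3. $\langle(K,\lambda_2),(\lambda_1,f)\rangle$ and $\langle(K,f),(t,\lambda_3)\rangle$ for every clause $K=(\lambda_1\vee\lambda_2\vee\lambda_3)$.

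Number the row blocks and the column blocks by $0$ and $1$. The *cell* of a position is the pair $(\xi,\eta)$ of its row block and its column block.

In a solution, the two special positions of each slice have different cells. We may assume that row $f$ and column $f$ lie in block $0$. By the slices in 1, row $t$ lies in block $1$, and the row blocks of the literals define a truth assignment. By the slices in 2, column $t$ lies in block $1$, and the column of every false literal lies in block $0$.

Let $K$ be a clause in which $\lambda_2$ and $\lambda_3$ are false. All special positions of its two slices lie in column block $0$. The second slice puts row $K$ into block $0$. The first slice then puts row $\lambda_1$ into block $1$. So the formula is satisfied.

Conversely, take a satisfying assignment. In both modes, put $t$ and the true literals into block $1$, and put $f$ and the false literals into block $0$. Put row $K$ into block $0$ exactly if $\lambda_1\vee\lambda_2$ is true. Define two patterns on the cells:

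| Cell | $(0,1)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $\pi_1$ | $a$ | $a$ | $b$ | $b$ |
| $\pi_2$ | $a$ | $b$ | $a$ | $b$ |

We put a slice $\langle P,P'\rangle$ into a block $s\in\{1,2\}$ for which $\pi_s$ is $a$ on the cell of $P$ and $b$ on the cell of $P'$. Then no cluster contains both $a$ and $b$. By the table, such an $s$ exists if the two cells are different and one of the following holds: (i) the first is $(0,1)$; (ii) the second is $(1,1)$; (iii) both have $\eta=0$.

The slices in 1 satisfy (iii), and those in 2 satisfy (i). The first slice of a clause satisfies (i) if $\lambda_2$ is true. Otherwise it satisfies (iii), with rows $K$ and $\lambda_1$ in different blocks. The second slice satisfies (ii) if $\lambda_3$ is true. Otherwise it satisfies (iii), with row $K$ in block $0$. In each case the two cells are different, so we obtain a solution with two slice blocks. ∎

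### 3.3 Consecutive Blocks

In Consecutive Co-Clustering$_\infty$, every block must be an interval of rows or columns. Here the alphabet and the cost are part of the input. Trying all cuts takes $(mn)^{O(k+\ell)}$ time [3]. We show that this exponent is optimal up to a constant factor under the ETH. Encoding a vertex by the positions of several parallel cuts is familiar from Rectangle Stabbing [6]. The additional ingredient is an ordering of the entries that lets a single cluster test adjacency.

**Theorem 9.** *Consecutive Co-Clustering$_\infty$ is W[1]-hard for the parameter $k+\ell$. Unless the ETH fails, it has no $f(k+\ell)(mn)^{o(k+\ell)}$-time algorithm.*

*Proof.* Let $G=([N],E)$ be a graph in which we seek a clique of size $h\le N$. Set $k=\ell=3h+1$ and $c=2N$. For $s\in[c]$, write $s^+=s$ and $s^-=s-c-1$. These numbers are compatible with $0$ and with each other when they have the same sign. Moreover,
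$$s^+\text{ conflicts with }t^-\iff s\ge t.\tag{1}$$

Rows and columns have the same index set. It consists of an index $0$ followed by $h$ groups, each ordered as
$$\alpha,\ L_1,\dots,L_N,\ \beta,\ R_1,\dots,R_N,\ \gamma .$$
All entries not specified below are $0$.

*Fixing the layout.* Let $Z_0=\{0\}$. Within group $i$, let $Z_{3i-2}=\{\alpha\}$, $Z_{3i-1}=\{L_N,\beta,R_1\}$, and $Z_{3i}=\{\gamma\}$. For $w\in Z_s$, set the entries at $(w,0)$ and $(0,w)$ to $(-1)^sc$.

Every solution must cut, in each direction, between the last index of $Z_s$ and the first index of $Z_{s+1}$. This uses all $3h$ cuts. Hence index $0$ forms its own block, and each group is split into three blocks. The middle row block of group $i$ runs from $L_{x_i}$ to $R_{x_i'}$, and its middle column block runs from $L_{y_i}$ to $R_{y_i'}$, where $x_i,x_i',y_i,y_i'\in[N]$. For every choice of these numbers, the clusters in row $0$ and column $0$ have no conflict.

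Row group $i$ and column group $j$ form *tile* $(i,j)$. We number the nine clusters of a tile by $[3]\times[3]$.

*Diagonal tiles.* Tile $(i,i)$ has the following entries for all $a,b\in[N]$. We omit the subscript $i$.

| Position | Entry | Cluster containing it |
|---|---|---|
| $(L_a,\beta)$ | $a^+$ | $(1,2)$ if $a<x$, else $(2,2)$ |
| $(\alpha,L_b)$ | $b^-$ | $(1,2)$ if $b\ge y$, else $(1,1)$ |
| $(R_a,\alpha)$ | $a^-$ | $(3,1)$ if $a>x'$, else $(2,1)$ |
| $(\gamma,L_b)$ | $(b+1)^+$ | $(3,1)$ if $b<y$, else $(3,2)$ |
| $(R_a,\gamma)$ | $(N+1-a)^-$ | $(2,3)$ if $a\le x'$, else $(3,3)$ |
| $(\beta,R_b)$ | $(N+1-b)^+$ | $(2,3)$ if $b>y'$, else $(2,2)$ |

Only the clusters $(1,2)$, $(3,1)$, and $(2,3)$ can contain both signs. By (1), they contain a conflict exactly if there are $a,b\in[N]$ with
$$y\le b\le a<x,\qquad x'<a\le b+1\le y,\qquad y'<b\le a\le x',$$
respectively. These three conditions are solvable exactly if $x>y$, $y>x'$, and $x'>y'$, respectively. So the tile is free of conflicts if and only if
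$$x_i\le y_i\le x_i'\le y_i'.\tag{2}$$

*Other tiles.* Let $i\ne j$. For each $(a,b)\in[N]^2$ with $\{a,b\}\notin E$, including the pairs with $a=b$, tile $(i,j)$ has the entry $(a+b)^-$ at $(L_a,L_b)$ and the entry $(a+b)^+$ at $(R_a,R_b)$. Only its central cluster $(2,2)$ can contain both signs.

*Correctness.* Given a solution, put $v_i=y_i$. By (2), the central cluster of tile $(i,j)$ contains the positions $(L_{v_i},L_{v_j})$ and $(R_{v_i},R_{v_j})$. If $i\neq j$ and $\{v_i,v_j\}\notin E$, then their entries conflict. Hence $v_1,\dots,v_h$ are distinct and form a clique.

Given a clique $v_1,\dots,v_h$, set $x_i=x_i'=y_i=y_i'=v_i$, so that (2) holds. Consider the central cluster of a tile $(i,j)$ with $i\ne j$. Its negative entries come from pairs with $a\ge v_i$ and $b\ge v_j$. Its positive entries come from pairs with $a'\le v_i$ and $b'\le v_j$. A conflict requires $a'+b'\ge a+b$, which forces $(a,b)=(a',b')=(v_i,v_j)$. This pair is an edge and contributes no nonzero entries. So we have a solution.

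The matrix has order $1+h(2N+3)$, and $k+\ell=O(h)$. Both claims follow. ∎

## 4 Tractability Results

We now show that Sections 3.1 and 3.2 cover all hard cases of Theorem 1. In Section 4.3, we then let the alphabet be part of the input.

### 4.1 Reduction to 2-SAT Solving

The following is a list version of the SAT encoding in [3, Section 4.1].

**Lemma 10.** *Given a list of at most two types for each column, one can decide in polynomial time whether some row partition makes every column fit a type from its list.*

*Proof.* Reject if a list is empty. Use a variable $\xi_i$ meaning $i\in I_1$, and a variable $\eta_{j,\tau}$ for each column $j$ and each type $\tau$ in its list. For each column, add the disjunction of its variables. For $\tau=(X,Y)$, add $\eta_{j,\tau}\to\neg\xi_i$ whenever $M_{ij}\notin X$, and add $\eta_{j,\tau}\to\xi_i$ whenever $M_{ij}\notin Y$. This 2-CNF formula is satisfiable exactly if the desired partition exists, and it can be solved in linear time [2]. ∎

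In particular, $(2,2)$-CC$(H)$ is polynomial-time solvable for every fixed $H$: try all pairs of types.

Call a row partition *rigid* if there is a column in which no value occurs in both row blocks. A rigid partition is determined by that column and a subset of $\Sigma$. So there are at most $n2^{|\Sigma|}$ rigid partitions, and for fixed $H$ we can test them all. A non-rigid partition has two nonempty blocks and the following property:
$$\text{if a column with value set }V\text{ fits }(X,Y),\text{ then }V\cap X\cap Y\ne\emptyset.\tag{3}$$

### 4.2 Polynomial-Time Solvability

We first show that the numerical range $\ell<q$ in Theorem 6 cannot be extended.

**Theorem 11.** *For every fixed $H$ and every $\ell\ge q$, the problem $(2,\ell)$-CC$(H)$ is polynomial-time solvable.*

*Proof.* As in the algorithm of [3] for $\ell=n$, join two rows by an edge if they conflict in some column. The row partition of every solution is a proper 2-coloring of this graph. Conversely, under a proper 2-coloring, every column fits some type.

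Reject if the graph is not bipartite. Otherwise, enumerate its proper 2-colorings by flipping connected components, and stop after $n2^{|\Sigma|}+1$ of them. If one of the listed colorings is non-rigid, then by (3) every column fits an overlapping type. There are only $q\le\ell$ such types, so we accept. If all listed colorings are rigid, then there are at most $n2^{|\Sigma|}$ of them, so the list is complete. In that case we test each one. ∎

For smaller $\ell$, we reduce the options of each column to two. Bulteau et al. [3, Section 4.3] achieve this for $c=1$ by guessing the sizes of the row blocks. We instead guess one row from each block, which works whenever there is no crossing.

For a column with value set $V$, a type $(X',Y')$ *dominates* $(X,Y)$ if $V\cap X\subseteq X'$ and $V\cap Y\subseteq Y'$. Whenever the column fits a type, it also fits every type dominating it.

**Lemma 12.** *Let $H$ have no crossing, and let $a,b\in V\subseteq\Sigma$. Let $\mathcal C$ be a set of types $(X,Y)$, each satisfying*
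$$a\in X,\qquad b\in Y,\qquad V\subseteq X\cup Y,\qquad V\cap X\cap Y\ne\emptyset .$$
*Then there are at most two types in $\mathcal C$ such that every type in $\mathcal C$ is dominated by one of them.*

*Proof.* **Case 1:** $V$ is a clique. Extend it to a window $B$. If two windows $X,X'$ satisfy $V\cap X\cap X'\ne\emptyset$, then one of $V\cap X$ and $V\cap X'$ contains the other. Otherwise $X,B,X'$ would give a crossing.

It follows that each $(X,Y)\in\mathcal C$ has $V\subseteq X$ or $V\subseteq Y$. Among the types with $V\subseteq X$, the sets $V\cap Y$ all contain $b$ and hence form a chain. A type with the largest such set dominates all of these types. The types with $V\subseteq Y$ are handled symmetrically, using $a$.

**Case 2:** $V$ contains conflicting values $s,t$. Each type in $\mathcal C$ has one of two orientations: either $s\in X\setminus Y$ and $t\in Y\setminus X$, or the reverse. We show that any two types $(X,Y)$ and $(X',Y')$ with the same orientation dominate each other. Assume $s\in X\cap X'$.

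Suppose that there is a value $w\in(V\cap X')\setminus X$. Then $w\in Y$. Choose $z\in X\cap Y$. The values $s,z,w$ are pairwise compatible, since $s,z\in X$, $z,w\in Y$, and $s,w\in X'$. Extend them to a window $B$. Then
$$z\in X\cap B\cap Y,\qquad s\in(X\cap B)\setminus Y,\qquad w\in(B\cap Y)\setminus X,$$
which is a crossing. Hence $V\cap X'\subseteq X$. The other three inclusions follow by symmetry. So one type per orientation suffices. ∎

**Theorem 13.** *For every fixed $H$ without a crossing, $(2,*)$-CC$(H)$ is polynomial-time solvable.*

*Proof.* First test all rigid partitions. Then try every set $T$ of at most $\ell$ overlapping types and every ordered pair of rows $i_1,i_2$. For column $j$, let $V$ be its value set, and put $a=M_{i_1j}$ and $b=M_{i_2j}$. Let $\mathcal C_j$ consist of the types in $T$ that satisfy the four conditions of Lemma 12. Find at most two dominating types in $\mathcal C_j$ by exhaustive comparison, and make them the list of column $j$. Accept if Lemma 10 finds a row partition for these lists.

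All lists are subsets of $T$, so acceptance is correct. Conversely, take a solution with a non-rigid row partition $(I_1,I_2)$. By (3), its columns fit a set $T$ of at most $\ell$ overlapping types. For this $T$ and any $i_1\in I_1$, $i_2\in I_2$, each column $j$ fits a type in $\mathcal C_j$, again by (3). It therefore fits a type in its list, and the algorithm accepts. ∎

By Observation 4, this covers all numerical alphabets with at most four values. We can now assemble the dichotomy.

*Proof of Theorem 1.* Hardness is preserved by adding modes of size one. Case (a) is Theorem 6, and case (b) is Observation 7. In case (c), apply Theorem 8 if $k_2=2$. If $k_2\ge3$, apply Observation 7 to the modes with block numbers $k_2$ and $k_3$.

In the other cases, remove the modes with one block by Observation 5. For $e=0$ nothing remains to be checked. For $e=1$, try all sets of at most $k_1$ windows and check whether they cover the entries. The case $\delta=1$ is Observation 3.

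What remains is $e=2$ and $k_1=2$, together with $k_2=2$, $k_2\ge q$, or $\delta\le2$. These cases are solved by Lemma 10, Theorem 11, and Theorem 13, respectively. In the last case, Observations 4 and 5 guarantee that there is no crossing. ∎

*Proof of Corollary 2.* There are only finitely many graphs with at most $\sigma$ vertices, so it suffices to apply Theorem 1 to each numerical one. The case $k=1$ is easy. By Observation 3, depth two requires three values, and it is attained by $\{0,1,2\}$ with $c=1$. This settles $k\ge3$.

For $k=2$, we must maximize $q$ over numerical graphs with at most $\sigma$ values and $\delta\ge3$. Identify the values with their ranks and put $g=\sigma-p$. The minima and maxima of the windows strictly increase, so $W_i\subseteq\{i,\dots,i+g\}$. Therefore
$$q\le\bigl|\{(i,j)\in[p]^2:|i-j|\le g\}\bigr|,\tag{4}$$
with equality for $\Sigma=[\sigma]$ and $c=g$. Depth three requires $p\ge3$ and $g\ge2$. For $\Sigma=[\sigma]$ and $c=g$, these two conditions are also sufficient. So there is no hard case for $\sigma\le4$. For $\sigma=5$ we get $p=3$, and the maximum is $q=9$.

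Let $\sigma\ge6$. If $g>p$, then $q\le p^2<\sigma^2/4$. If $g\le p$, the right side of (4) equals
$$p(2g+1)-g(g+1)=\frac{\sigma^2+\sigma+1-(\sigma-1-3g)^2}{3}.$$
In both cases $q\le\lfloor(\sigma^2+\sigma+1)/3\rfloor$. The choice $g=\lfloor\sigma/3\rfloor$ has $2\le g\le p$ and $p\ge3$. It makes the subtracted square at most one, and so it attains the bound. Finally, an integer $\ell$ is below this bound exactly if $\ell\le(\sigma-1)(\sigma+2)/3$. ∎

Our proofs also classify two row blocks for arbitrary compatibility graphs. The *gem* and the *4-wheel* arise by adding a universal vertex to a path and to a cycle on four vertices, respectively.

**Corollary 14.** *If a fixed graph $H$ contains an induced gem or 4-wheel, then $(2,3)$-CC$(H)$ is NP-complete. Otherwise, $(2,*)$-CC$(H)$ is polynomial-time solvable.*

*Proof.* Given a crossing, maximality yields $a\in A$ conflicting with $v$ and $b\in C$ conflicting with $u$. Then $a,u,v,b$ induce a path or a cycle, and $z$ is adjacent to all four. Conversely, in such a subgraph, extending the triangles $\{z,a,u\}$, $\{z,u,v\}$, $\{z,v,b\}$ to windows gives a crossing. Apply Theorems 6 and 13. ∎

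### 4.3 Fixed-Parameter Tractability

Integer matrices with $c=1$ have depth at most two. The next theorem thus extends the FPT algorithm of [3], and it makes the running time single-exponential.

**Theorem 15.** *Let $\Sigma$ be the set of values occurring in the input matrix. For $k=2$ and $\delta\le2$, Co-Clustering$_\infty$ is solvable in $2^{O(\min\{\ell,|\Sigma|\})}(mn)^{O(1)}$ time.*

*Proof.* A value in $W_i\cap W_j$ also lies in every window between them. Hence only equal or successive windows intersect, and $q\le3p$. In a yes-instance, $\Sigma$ is covered by at most $2\ell$ windows, and every window meets one of them. So we may reject unless $p\le6\ell$. Since also $p\le|\Sigma|$, it suffices to achieve the time bound $2^{O(p)}(mn)^{O(1)}$.

Replace all values lying in the same set of windows by one representative. This preserves compatibility and the intersection pattern of the windows, and it leaves fewer than $2p$ values. The algorithm of Theorem 13 now solves at most $2^{3p}m^2$ instances of 2-SAT and tests at most $n4^p$ rigid partitions. It remains to test one partition quickly. We may assume that $m\ge2$ and consider only partitions with two nonempty blocks.

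Describe a set $T$ of types by the sets $T_i=\{j:(W_i,W_j)\in T\}\subseteq[p]$, with $T_{p+1}=\emptyset$. The entries of a column in $I_1$ are jointly contained in at most two windows, and these are successive. So whether the column fits a member of $T$ depends on only one pair $(T_i,T_{i+1})$. We must minimize $\sum_i|T_i|$ subject to these constraints on successive sets. Dynamic programming over $i$, with state $T_i$, does this in $4^p(mn)^{O(1)}$ time. ∎

## 5 Conclusion

For fixed alphabet, cost, and block numbers, the complexity of co-clustering under the maximum norm is determined by the depth and by the number of overlapping pairs of windows. The three questions of Bulteau et al. [3] have the following answers. Two row blocks become NP-hard at five values. Tensors with block numbers $(2,2,2)$ become NP-hard at three values. The consecutive variant is W[1]-hard.

Two questions remain. First, Theorem 9 uses an unbounded alphabet, so it does not decide whether the consecutive variant is fixed-parameter tractable in $k+\ell+|\Sigma|$. Second, for a non-numerical compatibility graph, every crossing may have $r>1$. Theorems 6 and 11 then leave the range $q-r<\ell<q$ undecided.
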